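# Exact Spatial Scan Statistics on Random Labels in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The significance of a spatial anomaly is assessed by repeating a scan many times on randomly permuted labels. Classical exact scans take polynomial time, with an exponent that grows with the dimension and with the complexity of the regions. We show that on random labels this exponent is one.

Our regions are fixed Boolean combinations of independently chosen polynomial inequalities, of fixed degree and dimension. Examples are disks, boxes, halfspaces, polygons with a fixed number of sides, and unions of a fixed number of these. Take *any* $n$ locations, with permuted labels at a rate bounded away from 0 and 1. We find a region of exactly maximum discrepancy in expected time $O(n\log\log n)$, with error probability $n^{-\omega(1)}$. The same holds for Kulldorff's statistic when regions (or complements) below a fixed fraction of the data are padded to that size. For disks no padding is needed, at the cost of polylogarithmic factors.

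The method also tolerates signal. If the labels are independent, and their rates stay away from 0 and 1 and lie within a known $\ell_2$ distance $\Lambda\ge\ln n$ of a constant, the time is $O(n\log\Lambda)+\Lambda^{O(1)}$.

## 1. INTRODUCTION

Spatial scan statistics [11] locate the region where a measured quantity, such as disease or crime, departs most from a baseline population. They are a standard tool in surveillance, and their main drawback is their cost.

**The Cost of the Pipeline.** Matheny *et al.* [14] divide the task into three steps:

(S1) choose a score for regions;

(S2) find the region of largest score;

(S3) decide whether that score is significant.

The last step dominates, since it repeats (S2) on hundreds of random relabelings. For $n$ points, the classical exact algorithms take $O(n^3)$ time for disks and $O(n^d)$ for halfspaces in $\mathbb R^d$ [7]. For boxes with a linear score they take $O(n^d)$ time [3]. Richer shapes raise the exponent further. For halfspaces, Munteanu, Omlor and Phillips [16] showed that the exponent $d$ is optimal under the affine degeneracy conjecture.

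**Approximate Scanning.** The usual remedy is to give up exactness. Sample-then-scan algorithms [14] define regions with a small random net and evaluate them on a larger sample. For halfspaces this line of work reaches additive error $\varepsilon$ in time $O(n+\varepsilon^{-d}\,\mathrm{polylog}\frac1\varepsilon)$ [13]. The discrepancy of permuted data is only of order $n^{-1/2}$, so this guarantee first becomes informative at a cost of about $n^{d/2}$.

Scanning a sparse set of windows can retain optimal detection power [1, 18], but it computes a different statistic. Branch-and-bound on a grid [17] is exact for that grid, but its speed depends on the data. Matheny *et al.* suggested combining such pruning with their nets.

The worst-case bounds overlook a feature of (S3). The locations may be arbitrary, but the labels are random, because the analyst drew them.

### 1.1 Our Approach and Results

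We show that this randomness removes the dimension and the shape from the exponent of $n$.

Table 1: Exact maximization of the linear discrepancy, for fixed $d\ge2$ and $k$. Our bounds are expected times, at a measured rate bounded away from 0 and 1.

| Ranges | Classical, any labels | Here, permuted labels |
|---|---|---|
| disks | $O(n^3)$ | $O(n\log\log n)$ |
| halfspaces in $\mathbb R^d$ | $O(n^d)$ | $O(n\log\log n)$ |
| boxes in $\mathbb R^d$ | $O(n^d)$ | $O(n\log\log n)$ |
| unions of $k$ balls, polytopes with $k$ facets | $n^{O(kd)}$ | $O(n\log\log n)$ |

Our main result, Theorem 4.2, also allows independent labels with a signal of known strength at most $\Lambda$. It gives time $O(n\log n)$ for $\Lambda$ up to a small power of $n$. Special cases include the supremum of a Rademacher process over any of these families, and multivariate two-sample Kolmogorov–Smirnov statistics under the null hypothesis. Section 5 treats Kulldorff's statistic. It also shows that for a planted region holding a constant fraction of the data, the exact Monte Carlo $p$-value takes near-linear time per permutation at *every* signal strength.

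The algorithm scans a net, discards poor regions, and extends the net using only points that remain undecided. Two facts keep the net small. First, the nearly optimal regions form few clusters. This alone is not enough, since one cluster can leave every point undecided: for points in convex position, each can be cut off by a halfplane that is almost empty. Second, a nearly optimal region is never surrounded in this way, because one of many nearly independent modifications would improve it.

**Related Ideas.** The first fact is a multiscale relative of the isolation lemma [15], of winner-gap bounds [4], and of the stability of almost-minimizers of empirical risk [5]. Pruning by a square-root modulus of continuity is used to maximize Brownian motion [9]. Sampling from the undecided points comes from disagreement-based active learning [2]. Our second fact draws on the links found there between disagreement regions, stars, and small specifying sets [10, 19].

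## 2. PRELIMINARIES

### 2.1 Range Spaces and Nets

**Compound Ranges.** Let $X$ be a multiset of $n\ge2$ points. Fix constants $k,\nu$ and a function $f:\{0,1\}^k\to\{0,1\}$. For each $i\le k$ we are given nonzero feature vectors $v_i(x)\in\mathbb R^\nu$ and a bounded open convex polytope $Q_i\subset\mathbb R^\nu$ with $O(1)$ facets. A parameter $h\in Q_1\times\dots\times Q_k$ is *generic* if no $\langle h_i,v_i(x)\rangle$ is zero. It then defines the range

$$A_h=\big\{x\in X: f\big([\langle h_1,v_1(x)\rangle>0],\dots,[\langle h_k,v_k(x)\rangle>0]\big)=1\big\}.$$

We call the set $\mathcal A$ of these subsets a *compound family*. It has $n^{O(1)}$ members. The *distance* between ranges $A$ and $B$ is $|A\triangle B|$.

Halfspaces use $v(x)=(1,x)$. Balls use $(1,x,\|x\|^2)$ with a negative last parameter. Boxes use two copies of $(1,x_j)$ for each coordinate $j$. Genericity loses nothing in these examples, since a boundary can be moved slightly off the data. Unions, intersections and differences of compound ranges are again compound. We do not assume that $X$ is in general position.

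**Cells.** Given a net $N\subseteq X$, the hyperplanes $v_i(x)^\perp$ for $x\in N$ cut $Q_i$ into open convex polytopes. A *cell* of $N$ is a product $C=C_1\times\dots\times C_k$ of such polytopes. There are $(|N|+2)^{O(1)}$ cells, and all ranges of one cell agree on $N$. A point is *undecided* in $C$ if two ranges of $C$ disagree on it.

The next lemma is where we use that the $k$ parameters vary independently.

LEMMA 2.1. *For every $T\subseteq X$ there is a list of $(|T|+2)^{O(1)}$ ranges such that, for each $B\in\mathcal A$ and $x\in X$, some listed range agrees with $B$ on $T\cup\{x\}$.*

PROOF. Consider each polytope $C_i$ determined by $T$ and each of its vertices $u$. Choose a generic $\tilde u\in C_i$ so close to $u$ that every nonzero $\langle u,v_i(x)\rangle$ keeps its sign. List the ranges of all $k$-tuples of such points.

Let $B=A_h$ with $h_i\in C_i$. By convexity, some vertex $u_i$ of $C_i$ gives $v_i(x)$ the same strict sign as $h_i$ does. The tuple $(\tilde u_1,\dots,\tilde u_k)$ is the one required. $\square$

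### 2.2 Labels and Scores

Each point has a label $m(x)\in\{0,1\}$, and $M=\sum_x m(x)$. Write $m_A=\sum_{x\in A}m(x)/M$ and $b_A=|A|/n$.

**Random Labels.** For $\Lambda\ge\ln n$, we call the labels *$\Lambda$-random* in either of two cases.

- *Permuted.* The measured points form a uniformly random subset of size $M=pn$, where $1/\Lambda\le p\le1-1/\Lambda$. Here we set $p_x=p$.
- *Independent.* The labels are independent, with rates $p_x\in[1/\Lambda,1-1/\Lambda]$ of average $p$, and $\sum_x(p_x-p)^2\le\Lambda^2$.

For instance, raising the rate by $\delta$ in a region of $s$ points gives $\sum_x(p_x-p)^2\le\delta^2s$.

Implied constants depend on $k$, $\nu$ and the numbers of facets. After enlarging $\Lambda$ by a constant factor, we assume that it is a sufficiently large integer and at least $\ln(n|\mathcal A|)$. An event is *negligible* if it has probability $e^{-\Omega(\Lambda^2)}$. A union of $e^{O(\Lambda)}$ such events is negligible. By the Chernoff bounds, outside a negligible event a sum of independent indicators with mean $\mu$ lies in

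$$[\mu/2-\Lambda^2,\ 2\mu+\Lambda^2].\tag{1}$$

**Regular Scores.** We maximize a score

$$F(A)=g(A)W(A),\qquad W(A)=\sum_{x\in A}(m(x)-\hat p).$$

Both $g$ and $\hat p$ may depend on the labels. We work on a real RAM, and assume that $F(A)$ is computed in constant time from the total and measured counts in $A$. The score is *$\Lambda$-regular* if, outside a negligible event, all $A,B\in\mathcal A$ satisfy

$$|\hat p-p|\le\frac{2\Lambda}{\sqrt n},\qquad 1\le g(A)\le\Lambda,\qquad |g(A)-g(B)|\le\frac{\Lambda|A\triangle B|}{n}.$$

The choice $\hat p=M/n$, $g=1$ is regular and gives $F(A)=M(m_A-b_A)$, the linear discrepancy. To maximize $|F|$, run the algorithm again with the two labels exchanged.

## 3. THE RESAMPLE-THEN-SCAN ALGORITHM

Algorithm 3.1 maintains a net $N$, a set $\mathcal L$ of live cells, and the set $U$ of points undecided in some live cell. Each round shrinks the bound $R$ on the diameters of these cells.

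**Algorithm 3.1** Resample-then-scan$(X,\Lambda)$

```
N = ∅;  U = X;  R = n;  L = {Q_1 × ... × Q_k}
repeat
  R = R/Λ
  add each x ∈ U to N independently with probability min{1, Λ²/R}
  L = the cells of N contained in a member of L
  for C ∈ L do
    choose a range A_C of C and compute F(A_C) exactly
  Φ = the largest of these scores
  remove from L every C with F(A_C) < Φ − Λ³√R
  U = the points undecided in some cell of L
until R ≤ Λ²
return a range A_C with F(A_C) = Φ
```

LEMMA 3.1. *After $O(n)$ initial work, a round that starts with $U$ and builds the net $N$ takes time $O(|U|\log(|N|+2))+(|N|+2)^{O(1)}$.*

PROOF. Enumerate the cells and their vertices. Represent each $C_i$ by the centroid of its vertices, shifted by $(\delta,\delta^2,\dots,\delta^\nu)$ for an infinitesimal $\delta>0$. This point is generic.

Let $H_i$ contain the vertices, the old and new centroids, and the coordinate vectors. The signs of $\langle u,v_i(x)\rangle$, over all $i$ and $u\in H_i$, determine which representatives contain $x$. They also determine which signs $x$ takes on each $C_i$, and hence the cells in which it is undecided.

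In fixed dimension, point location among $H$ hyperplanes takes $O(\log H)$ time after $H^{O(1)}$ preprocessing [8]. We can therefore split $U$ into $(|N|+2)^{O(1)}$ groups of equal signs, count the labels in each, and process whole groups thereafter. A new representative agrees with its parent's representative outside $U$. Its counts thus follow from the parent's counts and those of the groups. $\square$

Each round adds about $|U|\Lambda^2/R$ points to the net. So the runtime depends on showing that $|U|$ is never much larger than $R$.

## 4. WHY THE NET STAYS SMALL

We first reduce every regular score to one sum of independent variables. We then bound the number of clusters of nearly optimal ranges, and the number of undecided points around each. Finally we combine the two bounds.

For independent labels let $\xi_x=m(x)$. For permuted labels, draw independent uniform $z_x\in[0,1]$, let the $M$ smallest mark the measured points, and set $\xi_x=[z_x\le p]$. In both cases the $\xi_x$ are independent with rates $p_x$. Put

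$$G(A)=\sum_{x\in A}(\xi_x-p).$$

By Hoeffding's inequality and Cauchy–Schwarz, for any fixed set $D$ and fixed signs, outside a negligible event

$$\Big|\sum_{x\in D}\pm(\xi_x-p)\Big|\le2\Lambda\sqrt{|D|}.\tag{2}$$

Call $A\in\mathcal A$ an *$\epsilon$-peak* if

$$G(B)\le G(A)+\epsilon+\Lambda^3|A\triangle B|/\sqrt n\qquad\text{for all }B\in\mathcal A.$$

LEMMA 4.1. *Outside a negligible event, the following hold for all $A,B\in\mathcal A$ and $\epsilon\ge0$.*

*(a) $|W(A)|=O(\Lambda\sqrt n)$. This part does not depend on $g$.*

*(b) $|F(A)-F(B)|\le\Lambda^3\sqrt{|A\triangle B|}$.*

*(c) If $F(A)\ge\max F-\epsilon$, then $A$ is an $(\epsilon+\Lambda^2)$-peak.*

PROOF. Write $\Delta=|A\triangle B|$, allowing also $B=\emptyset$. For permuted labels, Hoeffding's inequality shows that $m(x)\ne\xi_x$ only when $|z_x-p|\le\Lambda/\sqrt n$. By (1), at most $4\Lambda\Delta/\sqrt n+\Lambda^2$ such points lie in $A\triangle B$. So in both models

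$$\big|(W(A)-W(B))-(G(A)-G(B))\big|\le6\Lambda\Delta/\sqrt n+\min\{\Delta,\Lambda^2\}.\tag{3}$$

With (2), this gives $|W(A)-W(B)|\le9\Lambda\sqrt\Delta$, and hence (a). Next,

$$F(B)-F(A)=g(A)\big(W(B)-W(A)\big)+W(B)\big(g(B)-g(A)\big),$$

and the last term is $O(\Lambda^2\Delta/\sqrt n)$. This proves (b). Under the hypothesis of (c) it gives $W(B)-W(A)\le\epsilon+O(\Lambda^2\Delta/\sqrt n)$, and (3) finishes the proof. $\square$

### 4.1 Peaks Form Few Clusters

We will change a few labels in favor of one range. The following weights specify where to make the changes.

LEMMA 4.2. *There are weights $w_A:X\to[0,1]$, for $A\in\mathcal A$, with $\sum_xw_A(x)^2\le2\Lambda^2$ and*

$$w_A(A\triangle B)+w_B(A\triangle B)\ge\sqrt{|A\triangle B|}/11\qquad\text{for all }A,B\in\mathcal A.$$

PROOF. For each power of two $t$ with $1\le t<2n$, define a distribution on $\mathcal A$ by $\pi^t_A(A')\propto e^{-|A\triangle A'|/t}$. Let $u^t_A(x)$ be the probability that $x\in A\triangle A'$.

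The entropy of $\pi^t_A$ equals $\mathbb E|A\triangle A'|/t$ plus the logarithm of the normalizing constant. That constant is at least 1, and the entropy is at most $\Lambda$. Hence $\sum_xu^t_A(x)\le t\Lambda$. Set $w_A(x)=\max_tu^t_A(x)/\sqrt t$. There are at most $2\Lambda$ scales and $u_A^t\le1$, so the first bound follows.

For $A\ne B$, choose $t$ with $t/2<|A\triangle B|\le t$. Then $\pi^t_B\ge e^{-2}\pi^t_A$ pointwise. At a point $x\in A\triangle B$, each $A'$ disagrees with exactly one of $A$ and $B$. Thus $u^t_A(x)+u^t_B(x)\ge e^{-2}$. Sum over these points and use $e^2\sqrt2<11$. $\square$

LEMMA 4.3. *Fix an integer $q\ge1$. For every $\epsilon\ge1$ there is a partition of $\mathcal A$ into clusters of diameter at most $\epsilon^2\Lambda^{O(1)}$ such that the number $K$ of clusters containing an $\epsilon$-peak satisfies $\mathbb EK^q\le\Lambda^{O(1)}$. The constants may depend on $q$.*

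PROOF. Set $\lambda_0=\Lambda^{-4q-1}$, $r=(\epsilon\Lambda^2/\lambda_0)^2$ and $\gamma=\lambda_0^2/(4\Lambda^6)$.

*Patches.* With positive probability, $\Lambda^2/\gamma$ random points hit every difference $A\triangle B$ larger than $\gamma n$. This is the symmetric difference net of [14]. Grouping ranges by their intersection with one such net gives $\Lambda^{O(1)}$ patches of diameter at most $\gamma n$. It suffices to treat one patch $\mathcal P$.

Call $A\in\mathcal P$ *$\lambda$-high* if

$$G(B)\le G(A)+\lambda\sqrt{r+|A\triangle B|}\qquad\text{for all }B\in\mathcal P.$$

By the choice of $r$ and $\gamma$, every $\epsilon$-peak in $\mathcal P$ is $\lambda_0$-high.

*Clusters.* We use ball growing [12]. Around any remaining range, take the least $i\ge0$ such that the ball of radius $(i+1)r$ holds at most twice as many remaining ranges as the ball of radius $ir$. Then $i\le\log_2|\mathcal A|$. Make the inner ball a cluster, postpone the rest of the outer ball, and continue until nothing remains. Give these clusters one color, and start again on the postponed ranges.

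Each color covers at least half of what was left, so there are at most $2\Lambda$ colors. Each cluster has diameter at most $3\Lambda r$, and distinct clusters of one color are more than $r$ apart. None of this depends on the labels.

Let $K_\lambda$ count the clusters containing a $\lambda$-high range. The *leader* of a cluster is its maximizer of $G$, with ties broken in a fixed order. By the diameter bound, the leader of a cluster counted by $K_\lambda$ is $\Lambda\lambda$-high.

*Dominant ranges.* Fix $\lambda\in[\lambda_0,\Lambda^{-5}]$ and put $\eta=\Lambda^2\lambda$. Note that $\lambda\sqrt r\ge\Lambda^2$. Call $A\in\mathcal P$ *dominant* if

$$G(A)-G(B)\ge\frac\eta2w_A(A\triangle B)-2\Lambda\lambda\sqrt{r+|A\triangle B|}\qquad\text{for all }B\in\mathcal P.$$

Suppose two dominant ranges were at distance $\Delta>r$. Adding their inequalities and using Lemma 4.2 would give

$$0\ge\Lambda^2\lambda\sqrt\Delta/22-4\Lambda\lambda\sqrt{2\Delta}>0.$$

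So for every labeling, at most $2\Lambda$ clusters contain a dominant range.

*Changing labels.* Fix $A\in\mathcal P$. Couple $\xi$ to a labeling $\xi'$, independently over $x$, as follows. The two differ at $x$ with probability exactly $\delta_x=\eta w_A(x)$, and each change sets $\xi'_x=[x\in A]$. This is possible because $\delta_x\le1/\Lambda$.

By (1) and Cauchy–Schwarz, outside a negligible event, every difference $D$ of two ranges receives between

$$\eta w_A(D)/2-\Lambda^2\qquad\text{and}\qquad3\eta\Lambda\sqrt{|D|}+\Lambda^2$$

changes. A change in $A\triangle B$ raises $G(A)-G(B)$ by one, and other changes leave it fixed. Therefore:

- if $A$ leads a cluster counted by $K_\lambda$ under $\xi$, then it is a dominant leader under $\xi'$;
- every range that is $\lambda$-high under $\xi$ is $\Lambda^4\lambda$-high under $\xi'$.

The two labelings have nearly the same law. The log-likelihood ratio of the new law to the old, evaluated at $\xi'$, is at most

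$$\sum_x\pm\frac{\delta_x(\xi'_x-p_x)}{p_x(1-p_x)},$$

with sign $+$ on $A$ and $-$ elsewhere. We have $\sum_x\delta_x^2\le2\Lambda^{-4}$ and $p_x(1-p_x)\ge1/(2\Lambda)$. So this sum has mean at most $4\Lambda^{-3}$, and its terms vary over intervals whose squared lengths total at most $8\Lambda^{-2}$. By Hoeffding's inequality, the likelihood ratio exceeds 2 with negligible probability. Thus every function $H\ge0$ satisfies

$$\mathbb EH(\xi')\le2\,\mathbb EH(\xi)+e^{-\Omega(\Lambda^2)}\max H.$$

*Counting.* For $1\le j\le q$, these facts give

$$\mathbb E\Big[[A\text{ leads a cluster counted by }K_\lambda]\,K_\lambda^{j-1}\Big]\le2\,\mathbb E\Big[[A\text{ is a dominant leader}]\,K_{\Lambda^4\lambda}^{j-1}\Big]+e^{-\Omega(\Lambda^2)}.$$

Summing over $A$ yields $\mathbb EK_\lambda^j\le4\Lambda\,\mathbb EK_{\Lambda^4\lambda}^{j-1}+1$. Apply this $q$ times, starting at $\lambda_0$. The last application uses $\lambda=\Lambda^{-5}$, and the result is $\mathbb EK_{\lambda_0}^q\le(5\Lambda)^q$. $\square$

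### 4.2 Peaks Have Small Fringes

The *fringe* of $A$ at radius $R$ is

$$\partial_R(A)=\bigcup\{A\triangle B: B\in\mathcal A,\ |A\triangle B|\le R\}.$$

For a power of two $s$, an *$s$-flower* at $A$ is a sequence of $\Lambda^4$ ranges $B_j$ whose differences $D_j=A\triangle B_j$ satisfy

$$s\le|D_j|<2s,\qquad|D_j\cap(D_1\cup\dots\cup D_{j-1})|\le s/\Lambda^4.\tag{4}$$

Fringes and flowers depend only on the locations. We show that a peak has no flowers at the relevant scales, and that a large fringe forces one.

LEMMA 4.4. *Outside a negligible event, no range that has an $s$-flower with $\Lambda^2\le s\le n/\Lambda^8$ is a $(\sqrt s/\Lambda)$-peak.*

PROOF. For each pair $(A,s)$ that has a flower, fix one. Split $G(B_j)-G(A)$ into the sum $Y_j$ over the new points $D_j\setminus\bigcup_{i<j}D_i$ and the sum over the remaining points of $D_j$. By (2), the latter sum is at most $2\sqrt s/\Lambda$ in absolute value.

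If $A$ is a $(\sqrt s/\Lambda)$-peak, then

$$G(B_j)-G(A)\le\sqrt s/\Lambda+2\Lambda^3s/\sqrt n\le3\sqrt s/\Lambda.$$

Hence $Y_j\le5\sqrt s/\Lambda$ for every $j$.

The sets of new points are disjoint, so the $Y_j$ are independent. Each set has at least $s/2$ points, so $\operatorname{Var}Y_j\ge s/(4\Lambda)$. On at least half of the sets $\sum(p_x-p)^2\le2/\Lambda^2$, and there Cauchy–Schwarz gives $|\mathbb EY_j|\le2\sqrt s/\Lambda$. For these $j$, the Berry–Esseen theorem gives

$$\Pr[Y_j\le5\sqrt s/\Lambda]\le\tfrac12+O(\Lambda^{-1/2})\le\tfrac23.$$

All of these inequalities hold with probability at most $(2/3)^{\Lambda^4/2}$. Take a union bound over $(A,s)$. $\square$

LEMMA 4.5. *Let $R\ge1$. If $A$ has no $s$-flower with $R\Lambda^7\le s\le n/\Lambda^8$, then $|\partial_R(A)|\le R\Lambda^{O(1)}$.*

PROOF. Let $s_0$ be the least power of two that is at least $R\Lambda^7$. For each power of two $s\in[s_0,n]$ we define a set $X_s$. If $s>n/\Lambda^8$, let $X_s=X$. Otherwise let $X_s$ be the union of a maximal sequence of differences satisfying (4). That sequence has fewer than $\Lambda^4$ members. In both cases $|X_s|\le\Lambda^8s$, and every $A\triangle B$ of size in $[s,2s)$ has more than $s/\Lambda^4$ points in $X_s$.

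Sample each $X_s$ at rate $\Lambda^6/s$, and let $T$ be the union of the samples. Outside a negligible event, $|T|\le\Lambda^{16}$ and $T$ hits every $A\triangle B$ of size at least $s_0$.

For each $x\in\partial_R(A)$, fix a range $B_x$ with $x\in A\triangle B_x$ and $|A\triangle B_x|\le R$. The set $T$ hits this difference with probability at most $2R\Lambda^6/s_0\le2/\Lambda$. By Markov's inequality, we can fix a $T$ that has the two properties above and misses $A\triangle B_x$ for at least half of these $x$.

For each such $x$, the list of Lemma 2.1 contains a range $B'$ that agrees with $B_x$ on $T\cup\{x\}$. Then $A\triangle B'$ contains $x$ and misses $T$, so it has fewer than $s_0$ points. Thus half of the fringe is covered by $\Lambda^{O(1)}$ sets of size less than $2R\Lambda^7$. $\square$

### 4.3 Combined Runtime Bounds

Let $Z_\epsilon$ be the union of the fringes $\partial_{\epsilon^2}(A)$ over all $\epsilon$-peaks $A$.

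THEOREM 4.1. *For a compound family with $\Lambda$-random labels, every $\epsilon\ge1$ and every fixed integer $q\ge1$,*

$$\mathbb E\big[(|Z_\epsilon|/\epsilon^2)^q\big]\le\Lambda^{O(1)}.$$

PROOF. Let $R=\epsilon^2\Lambda^{O(1)}\ge\epsilon^2$ bound the diameters in Lemma 4.3. Choose an $\epsilon$-peak $A_i$ from each of the $K$ clusters that contain one. Since $A\triangle B\subseteq(A_i\triangle A)\cup(A_i\triangle B)$, we have $Z_\epsilon\subseteq\bigcup_i\partial_{2R}(A_i)$.

For $s\ge2R\Lambda^7$ we have $\epsilon\le\sqrt s/\Lambda$. So outside a negligible event, Lemmas 4.4 and 4.5 give $|\partial_{2R}(A_i)|\le R\Lambda^{O(1)}$. Then $|Z_\epsilon|\le K\epsilon^2\Lambda^{O(1)}$. On the negligible event use $|Z_\epsilon|\le n$. $\square$

THEOREM 4.2. *Consider a compound family on any $n$ points, with $\Lambda$-random labels and a $\Lambda$-regular score $F$. Given $\Lambda$, Algorithm 3.1 returns an exact maximizer of $F$ with probability $1-e^{-\Omega(\Lambda^2)}$, in expected time*

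$$O(n\log\Lambda)+\Lambda^{O(1)}.$$

*The probability and expectation are over the labels and the algorithm's choices.*

PROOF. If $n\le\Lambda^3$, the first round is an exhaustive search. Otherwise there are at most $\Lambda$ rounds. Round $j$ has $R_j=n/\Lambda^j\ge1$ and ends with a set $U_j$, where $U_0=X$. The algorithm always takes $n^{O(1)}$ time, so we may discard negligible events.

*Correctness.* Consider two ranges in one cell examined in round $j$. They have the same live parent, so their difference lies in $U_{j-1}$. It also misses the net. A union bound over pairs of ranges shows that its size is at most $R_j$.

Fix a parameter of a maximizer of $F$. By Lemma 4.1(b), the representative of its cell scores at least $\max F-\Lambda^3\sqrt{R_j}$. So by induction this cell is never removed. In the last round all undecided points enter the net. Each cell then defines a single range, and the output is exact.

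*Runtime.* By the previous paragraph, every representative surviving round $j$ scores at least $\max F-2\Lambda^3\sqrt{R_j}$. By Lemma 4.1(c) it is an $\epsilon_j$-peak, where $\epsilon_j=\Lambda^4\sqrt{R_j}$. The undecided points of its cell lie in its fringe of radius $R_j$. Hence $U_j\subseteq Z_{\epsilon_j}$.

Let $P=\Lambda+\max_j|Z_{\epsilon_j}|/R_j$. By Theorem 4.1, each fixed moment of $P$ is at most $\Lambda^{O(1)}$. We have $|U_j|\le PR_j$, so by (1) each round adds at most $3P\Lambda^3$ points to the net. By Lemma 3.1 the total time is

$$O(\log P)\sum_{j\ge0}\min\{n,Pn/\Lambda^j\}+P^{O(1)}=O\!\left(\frac{n\log^2P}{\log\Lambda}\right)+P^{O(1)}.$$

Since $\ln^2$ is concave on $[e,\infty)$, Jensen's inequality gives $\mathbb E\log^2P=O(\log^2\Lambda)$. $\square$

Taking $\Lambda=O(\log n)$ gives Table 1.

## 5. KULLDORFF'S STATISTIC AND SIGNIFICANCE TESTS

Kulldorff's score of a range is $\phi(m_A,b_A)$, where

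$$\phi(m,b)=m\ln\frac mb+(1-m)\ln\frac{1-m}{1-b}.$$

Taylor's formula in the first argument gives

$$\phi(b+y,b)=y^2I(y,b),\qquad I(y,b)=\int_0^1\frac{1-u}{(b+uy)(1-b-uy)}\,du.\tag{5}$$

**Padded Ranges.** Matheny *et al.* [14] exclude very small and very large ranges. We instead score them as if they, or their complements, were padded with points at the background rate. For $0<\rho\le1/3$, let $\beta_A$ be the point of $[\rho,1-\rho]$ nearest to $b_A$, and let $y_A=m_A-b_A$. Define

$$\phi_\rho(A)=\phi(\beta_A+y_A,\beta_A),$$

with the first argument clipped to $[0,1]$. This equals Kulldorff's score whenever $\rho\le b_A\le1-\rho$. If $|y_A|\le\rho/2$ it never exceeds Kulldorff's score, since padding only increases the denominator in (5).

COROLLARY 5.1. *For a compound family with $\Lambda$-random labels and $\rho\ge1/\Lambda$, a maximizer of $\phi_\rho$ can be found within the bounds of Theorem 4.2.*

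PROOF. If $n\le\Lambda^{20}$, search exhaustively. Otherwise use the parameter $\Lambda^4$ and $\hat p=M/n$, so that $y_A=W(A)/M$. Outside a negligible event $M\ge n/(2\Lambda)$, and Lemma 4.1(a) gives $|y_A|=O(\Lambda^5/\sqrt n)\le\rho/2$.

For $|y|\le\rho/2$ and $\beta\in[\rho,1-\rho]$, the denominator in (5) lies in $[\rho/4,1/4]$. So $2\le I(y,\beta)\le2/\rho$, and $\ln I$ is $O(1/\rho)$-Lipschitz. Both $y_A$ and $\beta_A$ change by $O(\Lambda/n)$ per point. Hence $g(A)=\sqrt{I(y_A,\beta_A)}$ defines a $\Lambda^4$-regular score, and $\phi_\rho=(F/M)^2$. $\square$

**Disks without Padding.** Small disks can be handled by separate local scans.

COROLLARY 5.2. *For any $n$ points in the plane with $\Lambda$-random labels, the maximum of Kulldorff's score over all disks can be found in expected time $n\Lambda^{O(1)}$, with error probability $e^{-\Omega(\Lambda^2)}$.*

PROOF. Write a disk as $\|x\|^2<h_0+h_1x_1+h_2x_2$. Each data point becomes a plane in the parameter space $\mathbb R^3$. It lies in the disk when its plane passes below $h$ in the $h_0$ direction.

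For any $s$, a shallow cutting [6] covers the parameters with at most $s$ planes below them by $O(n/s)$ downward-unbounded triangular prisms. Each prism meets $O(s)$ planes. The prisms and their lists of planes take $O(n\log n)$ time to compute. Degeneracies can be handled by symbolic perturbation, since only generic parameters need to be covered.

Build this cutting for each power of two $s\le n/8$, ignoring lists shorter than $s/2$. If $s\le\Lambda^{20}$, search each prism exhaustively. Otherwise, after homogenizing, the disks of a prism form a compound family on the $\Theta(s)$ points of its list. We maximize $\phi_\rho$ over this family with $\rho=s/(2n)$, using the parameter $\Lambda^4$ and the global $\hat p=M/n$.

The labels on the list are $\Lambda^4$-random, where in the permuted case we condition on their total. Their average rate is within $O(\Lambda/\sqrt s)$ of $\hat p$, outside a negligible event, by Hoeffding's inequality and Cauchy–Schwarz. Lemma 4.1(a) gives $|y_A|=O(\Lambda^5\sqrt s/n)\le\rho/2$. As $\beta_A=\Theta(\rho)$, we have $I=\Theta(1/\rho)$. A constant multiple of $\sqrt{\rho I(y_A,\beta_A)}$ therefore lies in $[1,O(1)]$ and changes by $O(\Lambda/s)$ per point. So Theorem 4.2 applies, at a cost of $s\Lambda^{O(1)}$ per prism.

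Do the same for complements of disks, which have the same scores. Finally, apply Corollary 5.1 with $\rho=1/32$. Every nontrivial disk receives its true score in one of these searches, and no disk receives more. $\square$

**Significance at Any Signal Strength.** A strong anomaly violates the hypothesis of Theorem 4.2. However, it is so easily detected that the $p$-value can still be computed exactly.

COROLLARY 5.3. *Fix a constant $\rho\in(0,1/3]$ and a compound family, and use the score $|m_A-b_A|$ or $\phi_\rho$. Suppose the labels are independent, with rate $p_{\rm in}$ on a range $A_0$ and $p_{\rm out}$ elsewhere. The range and the rates are unknown, and $b_{A_0},p_{\rm in},p_{\rm out}\in[\rho,1-\rho]$. For $1\le t\le n^{O(1)}$ random permutations, the exact rank of the observed scan statistic among the permuted ones can be computed in expected time $O(tn\log\log n)$, with error probability $n^{-\omega(1)}$.*

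PROOF. Compute the $t$ permuted statistics with $\Lambda=O(\log n)$. In all of these scans $|y_A|=O(\log n/\sqrt n)$. Next, on the observed labels, evaluate one range from each cell of a random net of $\log^3n$ points. By Lemma 3.1 this takes $O(n\log\log n)$ time. If one of these ranges beats every permuted statistic, the rank is known. Otherwise compute the observed statistic with $\Lambda=O(\log^2n)$.

If $|p_{\rm in}-p_{\rm out}|\le\log^2n/\sqrt n$, this last computation is valid. Suppose instead that the gap is larger. Some evaluated range $A$ is within distance $o(n)$ of $A_0$, and by Hoeffding's inequality

$$W(A)=(p_{\rm in}-p_{\rm out})\big(|A\cap A_0|-|A||A_0|/n\big)\pm O(\sqrt n\log n).$$

So $|y_A|=\Omega(\log^2n/\sqrt n)$, and (5) gives $\phi_\rho(A)\ge2\min\{|y_A|,\rho\}^2$. Under either score $A$ beats every permuted statistic, and the last computation is not reached. Each step fails with probability $n^{-\omega(1)}$. $\square$

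**The Dependence on the Signal.** Under the affine degeneracy conjecture for randomized algorithms, the exponent in the term $\Lambda^{O(1)}$ must grow with the dimension.

Take any $s$ points in $\mathbb R^d$, with $d\ge3$, half red and half blue. Make $t=\lceil s\ln^2s\rceil$ copies of each, and label the copies independently at rate $3/4$ if red and $1/4$ if blue. Then $n=st$ and $\Lambda=O(s\log s)$. With $\hat p=1/2$, and with high probability, every halfspace satisfies

$$W(A)=\tfrac t4\big(\#\text{red}(A)-\#\text{blue}(A)\big)\pm O(\sqrt{n\log s}).$$

The error is $o(t)$, so maximizing $W$ solves the original instance. A runtime of $n^{1+o(1)}+O(\Lambda^{d-c})$, for any $c>0$, would thus improve the worst-case exponent $d$. By [16], it would refute the conjecture.

## 6. CONCLUSIONS

Repeatedly sampling a net from the undecided points turns sample-then-scan into an exact method on random labels. For every compound family it runs in near-linear time, with no assumption on the locations. The scans in a permutation test are therefore asymptotically far easier than the worst-case problem.

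The method has limits. Its pruning relies on the label model, so it gives no certificate of optimality. It does not cover linked inequalities or curved parameter sets, such as slabs of fixed width or disks of fixed radius. Our analysis also gives a large exponent in the additive term, and we make no claim about practical speed. We leave open whether Kulldorff's statistic without padding admits a near-linear algorithm in every fixed dimension.
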